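\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}(D)}
\newcommand{\regret}{\mathfrak{R}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\infnorm}[1]{\|#1\|_\infty}
\newcommand{\twonorm}[1]{\|#1\|_2}

\title{Learning in Large Average-Reward MDPs without Mixing\\ via Dynamic Comparators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
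We give an algorithm for learning from a single trajectory in a weakly communicating average-reward Markov decision process. Our only structural assumption is that the differential action-value functions of stationary policies are linear in a $d$-dimensional feature map, with the product of the feature and parameter norms at most $B$. The regret after $T$ rounds is $\tO(d^{9/2}B\sqrt{T})$, independently of the number of states, and a misspecification of $\varepsilon$ adds $\tO(d^4T\sqrt{B\varepsilon})$. Earlier guarantees in this model also required all policies to mix quickly, together with an assumption that removes the need to explore. Our online algorithm is not computationally efficient. When the process can be reset to previously visited states, we show that a near-optimal policy can be found in polynomial time, again with no mixing or exploration assumption.
\end{abstract}

\section{Introduction}
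Many control tasks run indefinitely and cannot be restarted. They are naturally modeled as average-reward Markov decision processes (MDPs), in which a learner has to explore and collect reward along one trajectory. When the state space is large, a common modeling assumption is that a given feature map can represent the action-value function of every stationary policy. This condition, called \emph{linear $Q^\pi$-realizability}, is weaker than asking the transitions themselves to be linear in the features. In this paper we ask whether it is enough for low regret, and we show that it is.

The study of this model was initiated by \citet{politex}, whose \textsc{Politex} algorithm has regret of order $T^{3/4}$. The rate was improved to $T^{2/3}$ by \citet{hao} and to $\sqrt T$ by \citet{lazic} and \citet{wei}. These results rest on two further assumptions: every policy mixes in a uniformly bounded time, and every policy excites all directions of the feature space. Under the second assumption, exploration takes care of itself. \citet{eepolitex} weaken it to the availability of one exploratory policy, at the price of a $T^{4/5}$ rate. Guarantees that need neither assumption have required more structure, such as linear transitions \citep{wei,hong} or a bounded eluder-type coefficient for the Bellman errors \citep{he}. To our knowledge, no sublinear regret bound that is independent of the number of states was known under realizability alone.

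One obstacle is that, without mixing, action-value functions cannot be estimated even when they are bounded. We get around this by using them only in the analysis, a feature shared with the primal-dual planner of \citet{neu}, who build on \citet{cheng}. They analyze a relaxed linear program by evaluating its Lagrangian at a \emph{dynamic comparator}, the action-value function of the current policy. At that point the Lagrangian equals the return of the policy, whatever the primal variable is. The comparator has to exist, but it is never estimated.

In these terms, we take the primal variable to be the empirical occupancy measure of a stretch of the trajectory, and we take the comparators from policies that are designed for the analysis and never played. These comparators show that a matrix of Lagrangian values, indexed by stretches and policies, has approximately low rank when evaluated at the parameter of a near-optimal policy. Our algorithm is optimistic among the parameters that fit the observed rewards and pass a corresponding rank test. Its regret has the optimal order $\sqrt T$, up to logarithms. The same comparators show that the \emph{discounted} action-value functions are nearly linear unless all policies are near-optimal, which leads to a polynomial-time planner.

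The closest earlier work is that of \citet{weisz23}, who proved that episodic finite-horizon MDPs with linear $Q^\pi$-realizability can be learned from polynomially many episodes. \citet{mhammedi} and \citet{ke} address computation in that setting. We owe to \citet{weisz23} the insight that realizability constrains the transitions into those states where the choice of action matters. The finite-horizon arguments change the policy at one stage while keeping the values of later stages fixed. This is impossible with stationary policies, and cutting the trajectory into episodes does not help, since truncated values need not be linear. Our algorithm also borrows optimistic elimination by average Bellman errors from \citet{olive} and \citet{bilinear}, and our analysis uses the barycentric spanners of \citet{ak}.

\paragraph{Notation.}
We identify functions on finite sets with vectors, and scalars with constant functions. Products and inequalities between functions are pointwise. We write $\ball=\{\theta\in\real^d:\twonorm{\theta}\le D\}$. The notation $\tO(\cdot)$ hides factors that are polylogarithmic in the problem parameters, none of which is the number of states.

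\section{Preliminaries}\label{sec:prelim}
We consider an MDP with a finite state space $\X$, a finite action space $\A$ of size $A\ge2$, and unknown reward and transition functions $r$ and $P$. In round $t$, the learner observes $x_t$, picks $a_t$, and receives $r_t\in[0,1]$. Write $z_t=(x_t,a_t)$. Given the past, $r_t$ has mean $r(z_t)$ and $x_{t+1}$ has law $P(\cdot|z_t)$. For a stationary policy $\pi$, define
\[
(PV)(x,a)=\sum_{x'}P(x'|x,a)V(x'),\qquad (M^\pi Q)(x)=\sum_a\pi(a|x)Q(x,a),\qquad P^\pi=M^\pi P,
\]
and let $(M^*Q)(x)=\max_aQ(x,a)$. A policy is \emph{fully mixed} if $\pi(a|x)>0$ for all $x,a$.

We assume that the MDP is weakly communicating, and use only the following standard consequences \citep[Chapter~8]{puterman}. The optimal long-run average reward, or gain, is a constant $\rho^*$ attained by a stationary policy. Every fully mixed policy $\pi$ has a single recurrent class, so its Poisson equation
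\begin{equation}\label{eq:poisson}
Q+\rho=r+PM^\pi Q
\end{equation}
has a solution, in which $\rho=\rho^\pi$ is the gain of $\pi$ and $Q$ is unique up to an additive constant. The regret of the learner is $\regret_T=\sum_{t=1}^T(\rho^*-r_t)$.

The learner can evaluate a feature map $\varphi:\X\times\A\to\real^d$ at the states it visits. We write $\Phi$ for the feature matrix, $Q_\theta=\Phi\theta$, and $\F=\{\Phi w+b:w\in\real^d,\ b\in\real\}$.

\begin{assumption}[Approximate linear $Q^\pi$-realizability]\label{ass}
There are known constants $R$, $D$, $\varepsilon$ with $B=RD\ge1$ and $\varepsilon\le B/16$ such that the following holds. All features satisfy $\twonorm{\varphi(x,a)}\le R$. For every fully mixed $\pi$, there are a solution $Q^\pi$ of \eqref{eq:poisson} and a vector $\theta^\pi\in\ball$ with $\infnorm{Q^\pi-\Phi\theta^\pi}\le\varepsilon$.
\end{assumption}

We set $V^\pi=M^\pi Q^\pi$ and note that $\infnorm{Q^\pi}\le2B$. Any stationary policy is a limit of fully mixed ones. Passing to a convergent subsequence shows that it too has a constant gain and a solution of \eqref{eq:poisson} bounded by $2B$.

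Assumption~\ref{ass} does not bound mixing times. Consider two states with tabular features, where each action switches the state with some unknown probability and each switch earns reward $1$. A policy whose switching probabilities in the two states are $q_1,q_2$ has
\[
V^\pi(1)-V^\pi(2)=\frac{q_1-q_2}{q_1+q_2}.
\]
The assumption therefore holds with an absolute constant $B$. Yet when $q_1+q_2$ is small, both mixing and estimating $V^\pi$ take order $1/(q_1+q_2)$ steps.

\section{A Lagrangian and its comparators for average-reward MDPs}\label{sec:comp}
The average-reward version of the relaxed linear program used by \citet{serrano} and \citet{neu} maximizes $\iprod{\mu}{r}$ over pairs of state-action distributions $\mu,u$, subject to $E^{\top}u=P^{\top}\mu$ and $\Phi^{\top}u=\Phi^{\top}\mu$. Here $(EV)(x,a)=V(x)$. Its Lagrangian is
\[
\iprod{\mu}{r+PV-Q_\theta}+\iprod{u}{Q_\theta-EV}.
\]
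Following \citet{neu}, we tie $u$ and $V$ to a policy by setting $u(x,a)=(P^{\top}\mu)(x)\pi(a|x)$ and $V=M^\pi Q_\theta$. The second term then vanishes. If $Q_\theta$ is replaced by the comparator $Q^\pi$, the first term equals $\rho^\pi$ for \emph{every} $\mu$, by \eqref{eq:poisson}.

We will let $\mu$ count the visits during an interval $I$ of rounds. The states and next states in $I$ agree except at its endpoints, which suggests the empirical Lagrangian
\begin{equation}\label{eq:L}
\LL_I(\pi,Q)=\sum_{t\in I}\bigl(r_t+(M^\pi Q)(x_t)-Q(z_t)\bigr).
\end{equation}
For a fixed $\pi$, the value $\LL_I(\pi,Q^\pi)$ differs from $|I|\rho^\pi$ by a martingale and a bounded term, however the actions were chosen and however slowly the process mixes. So each policy provides one identity that the data must satisfy.

To make use of these identities, we construct a near-optimal \emph{reference policy} that leaves room for perturbation wherever the choice of action matters. We then prescribe a change $W$ of its value function and solve for a policy that produces this change.\footnote{For discounted MDPs, the set of value functions attainable by stationary policies is studied by \citet{dadashi}.}

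\begin{lemma}\label{lem:design}
Fix a fully mixed policy $\pi$ and $\eta\in(0,1/4]$. There are policies $\pi^+,\pi^-$ and a function $p:\X\to[0,1]$ such that the policy
\[
\pi^\circ=(1-p)\pi+p\sigma,\qquad\text{where}\quad \sigma=(1-2\eta)\pi^++\eta\pi^-+\eta\pi,
\]
has the following properties. We write $\rho^\circ,Q^\circ,V^\circ,\theta^\circ$ for the quantities associated with $\pi^\circ$, and $\Gamma(x)=\max_aQ^\circ(x,a)-\min_aQ^\circ(x,a)\le4B$.
\begin{enumerate}
\item[(i)] In each state $x$, the policies $\pi^+$ and $\pi^-$ are supported on the maximizers and the minimizers of $Q^\circ(x,\cdot)$, respectively. Also, $p(x)=1$ if $\Gamma(x)>4\eta B$, and $p(x)=0$ if $\Gamma(x)<4\eta B$.
\item[(ii)] $0\le M^*Q^\circ-V^\circ\le8\eta B$ and $\rho^\circ\ge\rho^*-8\eta B$.
\item[(iii)] If $W:\X\to[0,2\eta B]$ satisfies $|W-P^{\pi^\circ}W|\le\eta p\Gamma/2$, then $\infnorm{PW-\Phi w-b}\le2\varepsilon$ for some $b\in\real$ and some $w$ with $\twonorm{w}\le2D$.
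\end{enumerate}
\end{lemma}
\begin{proof}
A policy with property (i) exists by Kakutani's theorem, as we verify in Appendix~\ref{app:fixed}.

For (ii), the difference $M^*Q^\circ-V^\circ$ is at most $\Gamma$ in every state, and at most $2\eta\Gamma\le8\eta B$ in states with $\Gamma>4\eta B$. This gives the first claim. It follows that
\[
r(x,a)+(PV^\circ)(x,a)-V^\circ(x)=\rho^\circ+Q^\circ(x,a)-V^\circ(x)\le\rho^\circ+8\eta B\qquad\text{for all }x,a.
\]
Averaging along the trajectory of an optimal policy gives the second claim.

For (iii), let $\widetilde Q=Q^\circ+PW$ and $c=(M^{\pi^+}-M^{\pi^-})\widetilde Q$. Where $p>0$ we have $\Gamma\ge4\eta B$, so $c\ge\Gamma-2\eta B\ge\Gamma/2$. In these states set $v=(W-P^{\pi^\circ}W)/c$, and elsewhere set $v=0$. Then $|v|\le\eta p$, and $vc=W-P^{\pi^\circ}W$ holds in every state. Define
\[
\widetilde\pi=\pi^\circ+v(\pi^+-\pi^-).
\]
Both $\pi^+$ and $\pi^-$ have weight at least $\eta p$ in $\pi^\circ$, so $\widetilde\pi\ge\eta\pi$ is a fully mixed policy. Moreover,
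\[
M^{\widetilde\pi}\widetilde Q=V^\circ+P^{\pi^\circ}W+vc=V^\circ+W,
\]
and therefore $r+PM^{\widetilde\pi}\widetilde Q=Q^\circ+\rho^\circ+PW=\widetilde Q+\rho^\circ$. Thus $\widetilde Q$ solves the Poisson equation of $\widetilde\pi$. By uniqueness, $PW=Q^{\widetilde\pi}-Q^\circ+b$ for a constant $b$. Take $w=\theta^{\widetilde\pi}-\theta^\circ$.
\end{proof}

Each admissible $W$ thus comes with its own comparator $Q^{\widetilde\pi}$, and all these comparators have gain $\rho^\circ$. Together they force the transitions into states with a large range $\Gamma$ to have approximately low rank.

\begin{lemma}\label{lem:rank}
In the setting of Lemma~\ref{lem:design}, suppose that $\eta\ge\sqrt{\varepsilon/B}$. There is a subspace $\HH\subseteq\real^{\X\times\A}$ of dimension at most $d+1$ such that, for every $f\in\real^\X$ with $0\le f\le\Gamma$, some $h\in\HH$ satisfies $\infnorm{Pf-h}\le12\eta B$.
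\end{lemma}
\begin{proof}
Let $\kappa=p\Gamma/(4B)\in[0,1]$, and define a linear operator and a subspace by
\[
\mathcal{T}Q=Q-P\bigl((1-\kappa)M^{\pi^\circ}Q\bigr),\qquad \HH=\mathcal{T}\F.
\]
Neither depends on $f$, and $\infnorm{\mathcal{T}Q}\le2\infnorm{Q}$.

Given $f$, let $g=f/\Gamma\in[0,1]$, with $0/0=0$. The equation
\[
W=\kappa g+(1-\kappa)P^{\pi^\circ}W
\]
has a solution $W\in[0,1]^\X$, obtained as the increasing limit of the iterates started from zero. It satisfies $|W-P^{\pi^\circ}W|=\kappa|g-P^{\pi^\circ}W|\le\kappa$. Since $2\eta B\kappa=\eta p\Gamma/2$, Lemma~\ref{lem:design}(iii) applies to $2\eta BW$. It yields $F\in\F$ with $\infnorm{PW-F}\le\varepsilon/(\eta B)$.

Applying $P$ to the equation for $W$ gives $P(\kappa g)=\mathcal{T}(PW)$. As $pf=4B\kappa g$, we obtain
\[
\infnorm{P(pf)-4B\,\mathcal{T}F}\le8\varepsilon/\eta\le8\eta B.
\]
Finally, $0\le f-pf\le4\eta B$, because $p<1$ implies $\Gamma\le4\eta B$.
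\end{proof}

The space $\HH$ depends on the unknown transitions and generally differs from $\F$, so Lemma~\ref{lem:rank} does not make the MDP linear. The function $\Gamma$ is unknown as well, and the example in Section~\ref{sec:prelim} shows that we cannot count on estimating action values. Our algorithm only uses the dimension of $\HH$.

\section{Algorithm and main results}
Fix a horizon $T\ge4$ and a confidence level $\delta\in(0,1)$, and set
\begin{gather*}
\alpha=T\log A,\qquad \eta=\max\bigl\{1/T,\sqrt{\varepsilon/B}\bigr\},\qquad \iota=d\log(1+2\alpha BT)+\log(4T^2/\delta),\\
\beta=12B\sqrt{T\iota}+13\eta BT.
\end{gather*}
For $\theta\in\ball$, define the softmax policy $\pi_\theta(a|x)\propto e^{\alpha Q_\theta(x,a)}$, a continuous stand-in for the greedy policy.

The algorithm divides time into consecutive epochs $I_1,I_2,\dots$ of lengths $n_1,n_2,\dots$, and we abbreviate $\LL_j=\LL_{I_j}$. In epoch $k$ it holds a parameter $\theta_k$ and a target gain $\rho_k$. We write $\pi_k=\pi_{\theta_k}$. A pair $(\theta,\rho)\in\ball\times[0,1]$ is \emph{plausible} at the start of epoch $k$ if it passes two tests:
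\begin{enumerate}
\item \emph{Gain test:} $\sum_{j<k}\bigl(n_j\rho-\LL_j(\pi_\theta,Q_\theta)\bigr)^2\le\beta^2$.
\item \emph{Rank test:} there is a subspace $\U\subseteq\real^{k-1}$ of dimension at most $d+2$ such that, for each $i<k$, the vector $\bigl(\LL_j(\pi_i,Q_\theta)\bigr)_{j<k}$ lies within Euclidean distance $\beta$ of $\U$.
\end{enumerate}
The first test asks that $Q_\theta$ behave on past data like the comparator of a policy with gain $\rho$. The second checks a consequence of Lemma~\ref{lem:rank} without referring to $\HH$. The plausible set is compact, because the tested quantities are continuous and the subspaces of any given dimension form a compact set.

\begin{algorithm}[H]
\caption{Optimistic learning with a rank test.}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} horizon $T$, radius $D$, parameters $\alpha$ and $\beta$.
\FOR{$k=1,2,\dots$, until $T$ rounds have been played}
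\STATE Choose a plausible pair $(\theta_k,\rho_k)$ with the largest $\rho_k$ (any pair, if none is plausible).
\STATE Open a new epoch $I_k=\emptyset$.
\REPEAT
\STATE Observe $x_t$, play $a_t\in\arg\max_aQ_{\theta_k}(x_t,a)$, observe $r_t$, and add $t$ to $I_k$.
\UNTIL{$\sum_{s\in I_k}(\rho_k-r_s)\ge7d\beta$ or $t=T$.}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, Algorithm~\ref{alg} uses at most $12d^3\log_2^2(1+T)$ epochs and satisfies
\[
\regret_T\le97\,d^4\beta\log_2^2(1+T)=\tO\Bigl(d^{9/2}B\sqrt T+d^4\,T\sqrt{B\varepsilon}\Bigr).
\]
\end{theorem}

The bound involves no mixing time, diameter or feature covariance, and it depends on the number of actions only through $\log\log A$. The order $\sqrt T$ cannot be improved, since two-armed bandits are a special case. The theorem covers the exactly realizable setting of the earlier work: a mixing time $t_{\mathrm{mix}}$ and a lower bound $\lambda_{\min}$ on the eigenvalues of the stationary feature covariances give $D=O(t_{\mathrm{mix}}/\sqrt{\lambda_{\min}})$. It also covers discounted MDPs with linear action values that are restarted from a distribution $\nu_0$ with probability $1-\gamma$ in each round. Indeed, their discounted action values solve \eqref{eq:poisson} for the kernel $\gamma P+(1-\gamma)\nu_0$.

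Choosing $(\theta_k,\rho_k)$ is a nonconvex problem that we do not know how to solve efficiently. Our second result gives computational efficiency under \emph{local access} \citep{yin}, where the learner may sample a transition from any state that it has already seen.

\begin{theorem}\label{thm:plan}
Suppose that Assumption~\ref{ass} holds with $\varepsilon=0$, and let $\xi,\delta\in(0,1)$. There is a planner with local access that, with probability at least $1-\delta$, returns a stationary policy of gain at least $\rho^*-\xi$. It makes $\tO(d^4B^8\xi^{-10})$ queries, and its running time is polynomial in this bound and in $A$.
\end{theorem}

\section{Analysis}\label{sec:analysis}
The proof of Theorem~\ref{thm:main} has two parts. We first show that the reference policy always supplies a plausible pair, and then that plausible pairs can miss their targets only a small number of times. Throughout that proof, $\pi^\circ$ is the policy given by Lemma~\ref{lem:design} for the uniform policy $\pi$ and the value of $\eta$ fixed above. Note that $\eta\le1/4$, $2\varepsilon\le\eta B/2$ and $1/T\le\eta B$.

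\begin{lemma}\label{lem:feasible}
With probability at least $1-\delta$, the pair $(\theta^\circ,\rho^\circ)$ is plausible in every epoch.
\end{lemma}
\begin{proof}
For $\theta\in\ball$, let $f_\theta=M^*Q^\circ-M^{\pi_\theta}Q^\circ$, so that $0\le f_\theta\le\Gamma$. Appendix~\ref{app:conc} shows that, with probability at least $1-\delta$, the following two bounds hold for all $\theta\in\ball$ and all intervals $I\subseteq\{1,\dots,T\}$, with $n=|I|$:
\begin{equation}\label{eq:conc}
\bigl|n\rho^\circ-\LL_I(\pi^\circ,Q^\circ)\bigr|\le8B\sqrt{n\iota},\qquad
\Bigl|\sum_{t\in I}\bigl(f_\theta(x_t)-(Pf_{\theta'})(z_t)\bigr)\Bigr|\le12B\sqrt{n\iota}.
\end{equation}
Here $\theta'$ is the point nearest to $\theta$ in a fixed finite net of $\ball$. We work on this event. Let $e_j=12B\sqrt{n_j\iota}+13\eta Bn_j$. Since $\sum_jn_j\le T$, the triangle inequality gives $\sum_je_j^2\le\beta^2$.

For the gain test, the softmax satisfies $0\le M^*Q_\theta-M^{\pi_\theta}Q_\theta\le(\log A)/\alpha=1/T$. Together with Lemma~\ref{lem:design}(ii), this gives
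\[
\bigl|\LL_j(\pi_{\theta^\circ},Q_{\theta^\circ})-\LL_j(\pi^\circ,Q^\circ)\bigr|\le n_j(8\eta B+2\varepsilon+1/T)\le10\eta Bn_j.
\]
By \eqref{eq:conc}, we get $|n_j\rho^\circ-\LL_j(\pi_{\theta^\circ},Q_{\theta^\circ})|\le e_j$, so the test is passed.

For the rank test, let $m_j=\sum_{t\in I_j}\bigl(r_t+(M^*Q^\circ)(x_t)-Q^\circ(z_t)\bigr)$. For every $\theta\in\ball$,
\[
\Bigl|\LL_j(\pi_\theta,Q_{\theta^\circ})-m_j+\sum_{t\in I_j}f_\theta(x_t)\Bigr|\le2\varepsilon n_j.
\]
Lemma~\ref{lem:rank} provides $h\in\HH$ with $\infnorm{Pf_{\theta'}-h}\le12\eta B$. This is the step in which each policy $\pi_\theta$ receives its own comparator. Combining the last two bounds with \eqref{eq:conc} gives
\[
\Bigl|\LL_j(\pi_\theta,Q_{\theta^\circ})-m_j+\sum_{t\in I_j}h(z_t)\Bigr|\le e_j\qquad\text{for all }j.
\]
The test is therefore passed with $\U$ equal to the span of $(m_j)_{j<k}$ and the vectors $\bigl(\sum_{t\in I_j}h(z_t)\bigr)_{j<k}$ for $h\in\HH$. This space has dimension at most $d+2$.
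\end{proof}

Call epoch $k$ \emph{complete} if $\sum_{t\in I_k}(\rho_k-r_t)\ge7d\beta$. To count the complete epochs, we study the matrix with entries
\[
S_{jk}=n_j\rho_k-\LL_j(\pi_k,Q_{\theta_k}).
\]
Its entries above the diagonal are small and its diagonal is large, so it cannot have a large principal block of approximately low rank. The difficulty is that the rank test passed by $\theta_k$ concerns only the epochs before $k$, and says nothing about $S_{kk}$. We therefore read the sequence backwards and express $\theta_k$ through parameters chosen \emph{later}, which have been tested on epoch $k$.

\begin{lemma}\label{lem:epochs}
Suppose that all the chosen pairs are plausible, and let $\Lambda=\log_2(1+T)$. Then the number $K$ of complete epochs satisfies $K+1\le12d^3\Lambda^2$.
\end{lemma}
\begin{proof}
For each $k\le K$, we have
\begin{equation}\label{eq:tri}
\sum_{j<k}S_{jk}^2\le\beta^2,\qquad S_{kk}\ge7d\beta,\qquad \sum_{j\le K}|S_{jk}|\le3BT.
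\end{equation}
The first inequality is the gain test. The second holds because the actions in epoch $k$ are greedy, so that $\LL_k(\pi_k,Q_{\theta_k})\le\sum_{t\in I_k}r_t$. The third follows from $|S_{jk}|\le(1+2B)n_j$.

\emph{Step 1: splitting the epochs into runs.} Start with the basis $b_1,\dots,b_d$ of $\real^d$ given by the coordinate vectors multiplied by $D/T$. For $k=K,K-1,\dots,1$, expand $\theta_k=\sum_lc_{kl}b_l$ in the current basis. If some $|c_{kl}|>2$, replace one such $b_l$ by $\theta_k$ and call $k$ a \emph{breakpoint}.

A replacement more than doubles the absolute determinant of the basis. This quantity starts at $(D/T)^d$ and never exceeds $D^d$, so there are at most $d\Lambda$ breakpoints. The remaining indices form at most $d\Lambda+1$ runs of consecutive integers. Fix a run $J$. All $k\in J$ are expanded in the same basis, with $|c_{kl}|\le2$. Each vector of this basis is either an initial vector or some $\theta_{k'}$ with $k'>\max J$.

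\emph{Step 2: low rank within a run.} Let $\mathbf n=(n_j)_{j\in J}$, $\mathbf r=\bigl(\sum_{t\in I_j}r_t\bigr)_{j\in J}$ and $\mathbf L_k(\theta)=\bigl(\LL_j(\pi_k,Q_\theta)\bigr)_{j\in J}$. For each $l$, there is a subspace $\U_l\subseteq\real^J$ of dimension at most $d+2$ that is within distance $\beta$ of $\mathbf L_k(b_l)$ for all $k\in J$. If $b_l=\theta_{k'}$, we obtain it by restricting the subspace in the rank test of epoch $k'$ to the coordinates in $J$. If $b_l$ is an initial vector, then $\twonorm{\mathbf L_k(b_l)-\mathbf r}\le2B\le\beta$, and we take the span of $\mathbf r$.

The map $\mathbf L_k$ is affine, with $\mathbf L_k(0)=\mathbf r$. Hence
\[
(S_{jk})_{j\in J}=\rho_k\mathbf n-\Bigl(1-\sum_lc_{kl}\Bigr)\mathbf r-\sum_lc_{kl}\mathbf L_k(b_l).
\]
For every $k\in J$, this column is therefore within distance $2d\beta$ of the subspace
\[
\mathcal V=\operatorname{span}\{\mathbf n,\mathbf r\}+\U_1+\dots+\U_d,
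\]
whose dimension $m$ is at most $d(d+2)+2\le5d^2$.

\emph{Step 3: runs are short.} Arrange an orthonormal basis of $\mathcal V$ as the columns of a matrix, and let $u_j\in\real^m$, $j\in J$, be its rows. Then $\sum_{j\in J}u_ju_j^{\top}=\mathrm{Id}$. Write the orthogonal projection of $(S_{jk})_{j\in J}$ onto $\mathcal V$ as $(\iprod{u_j}{w_k})_{j\in J}$. By \eqref{eq:tri} and Step~2,
\[
\sum_{j\in J,\,j<k}\iprod{u_j}{w_k}^2\le(3d\beta)^2,\qquad \iprod{u_k}{w_k}\ge5d\beta,\qquad \twonorm{w_k}\le3BT.
\]
Let $\Sigma_k=\mathrm{Id}/T+\sum_{j\in J,\,j<k}u_ju_j^{\top}$. Since $9B^2T\le\beta^2$, we have $w_k^{\top}\Sigma_kw_k\le10d^2\beta^2$. The Cauchy--Schwarz inequality now gives $u_k^{\top}\Sigma_k^{-1}u_k\ge25/10$, so adding $u_ku_k^{\top}$ to $\Sigma_k$ more than doubles its determinant. Over the whole run, the determinant grows from $T^{-m}$ to $(1+1/T)^m$. Thus $|J|\le m\Lambda\le5d^2\Lambda$.

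Counting the breakpoints and the runs, we get $K+1\le(d\Lambda+1)(5d^2\Lambda+1)\le12d^3\Lambda^2$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
On the event of Lemma~\ref{lem:feasible}, every chosen pair is plausible and has $\rho_k\ge\rho^\circ\ge\rho^*-8\eta B$. There are at most $K+1$ epochs, and the stopping rule ensures that $\sum_{t\in I_k}(\rho_k-r_t)\le7d\beta+1\le8d\beta$ in each. By Lemma~\ref{lem:epochs},
\[
\regret_T\le8\eta BT+8d\beta(K+1)\le\beta+96d^4\beta\Lambda^2\le97d^4\beta\Lambda^2,
\]
as claimed. \hfill$\square$

\medskip
For Theorem~\ref{thm:plan}, we pass to the discounted action values $Q^\pi_\gamma=\sum_{k\ge0}\gamma^k(PM^\pi)^kr$. Substituting $r=\rho^\pi+Q^\pi-PM^\pi Q^\pi$ gives
\begin{equation}\label{eq:disc}
Q_\gamma^\pi=\frac{\rho^\pi}{1-\gamma}+Q^\pi-PH,\qquad\text{where}\quad H=(1-\gamma)\sum_{k\ge0}\gamma^k(P^\pi)^kV^\pi.
\end{equation}
Under fast mixing, $H$ would be nearly constant. In our setting it can vary by order $B$. The next lemma, proved in Appendix~\ref{app:disc} with a comparator tailored to $\pi$, shows that $PH$ is nevertheless close to $\F$ whenever the control problem is nontrivial.

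\begin{lemma}\label{lem:disc}
Let $\xi,\gamma\in(0,1)$ and $C=4097B^2/\xi^2$. Suppose that some stationary policy has gain below $\rho^*-\xi$. Then, for every stationary policy $\pi$, there are $b\in\real$ and $w$ with $\twonorm{w}\le CD$ such that
\[
\infnorm{Q_\gamma^\pi-\Phi w-b}\le\frac{128(1-\gamma)B^2}{\xi}+C\varepsilon.
\]
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:plan}.}
We use the following guarantee of \citet{capi} for their planner \textsc{Capi-Qpi-Plan}. Consider a $\gamma$-discounted MDP with rewards in $[0,1]$ and bounded $d$-dimensional features. Suppose that the action values of every stationary policy are uniformly within $\omega$ of a linear function with bounded parameter. Given local access from an initial state $x_1$, the planner returns, with probability at least $1-\delta$, a stationary policy whose value at $x_1$ is $\tO(\omega\sqrt d/(1-\gamma))$-optimal. It uses $\tO(d(1-\gamma)^{-4}\omega^{-2})$ queries, and time polynomial in this bound and in $A$. The norm bounds and $1/\delta$ enter only logarithmically.

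Run this planner on the features $(\varphi/R,1)$ with $1-\gamma=\omega\xi/(128B^2)$. If it exceeds its budget, stop it and return any stationary policy. If all stationary policies have gain at least $\rho^*-\xi$, there is nothing to prove. Otherwise, Lemma~\ref{lem:disc} verifies the planner's hypothesis, with parameter norms polynomial in $B$, $1/\xi$ and $1/(1-\gamma)$.

Let $\omega$ be $\xi/\sqrt d$ divided by a sufficiently large polylogarithmic factor. The output is then $\xi/(2(1-\gamma))$-optimal at $x_1$. By \eqref{eq:disc}, every stationary policy satisfies $\infnorm{(1-\gamma)M^\pi Q_\gamma^\pi-\rho^\pi}\le4B(1-\gamma)$. Applying this to the output and to a gain-optimal policy shows that the output has gain at least
\[
\rho^*-\xi/2-8B(1-\gamma)\ge\rho^*-\xi.
\]
The number of queries is $\tO(dB^8\xi^{-4}\omega^{-6})=\tO(d^4B^8\xi^{-10})$. \hfill$\square$

\section{Discussion}
We close with some remarks on what the proofs use and what they leave open.

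\paragraph{The role of the rank test.}
The gain test only uses the action values of one near-optimal policy. Realizability of the optimal action values alone is known to be insufficient in the finite-horizon setting, even with a simulator \citep{weisz21}. The assumption on all other policies enters our algorithm solely through the rank test. Since this test involves only a dimension, the learner never has to identify the states in which actions matter.

\paragraph{Sharpness of the bounds.}
Theorem~\ref{thm:main} settles the dependence on $T$ up to logarithms, but we do not expect its exponent of $d$ to be optimal. A factor $d^3$ comes from the number of epochs, a factor $d$ from the coefficients of the spanner, and a factor $\sqrt d$ from covering the policies. The square root of $\varepsilon$ arises from balancing the loss $\eta B$ of the reference policy against the error $\varepsilon/\eta$ in Lemma~\ref{lem:rank}. We do not know whether a linear dependence is possible. The exponents in Theorem~\ref{thm:plan} are not optimized.

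\paragraph{Computation.}
Algorithms in the \textsc{Politex} family are efficient under their stronger assumptions, whereas Algorithm~\ref{alg} gives a purely statistical guarantee. Theorem~\ref{thm:plan} shows that slow mixing causes no computational obstacle when states can be revisited. Whether polynomial time and $\sqrt T$ regret can be achieved together on a single trajectory remains open.

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2019a)]{politex}
Y.~Abbasi-Yadkori, P.~Bartlett, K.~Bhatia, N.~Lazi\'c, Cs.~Szepesv\'ari, and G.~Weisz.
POLITEX: Regret bounds for policy iteration using expert prediction. In \emph{ICML}, 2019a.

\bibitem[Abbasi-Yadkori et~al.(2019b)]{eepolitex}
Y.~Abbasi-Yadkori, N.~Lazi\'c, Cs.~Szepesv\'ari, and G.~Weisz.
Exploration-enhanced POLITEX. arXiv:1908.10479, 2019b.

\bibitem[Awerbuch and Kleinberg(2008)]{ak}
B.~Awerbuch and R.~Kleinberg.
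Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1):97--114, 2008.

\bibitem[Bas-Serrano et~al.(2021)]{serrano}
J.~Bas-Serrano, S.~Curi, A.~Krause, and G.~Neu.
Logistic Q-learning. In \emph{AISTATS}, 2021.

\bibitem[Cheng et~al.(2020)]{cheng}
C.-A. Cheng, R.~Tachet des Combes, B.~Boots, and G.~Gordon.
A reduction from reinforcement learning to no-regret online learning. In \emph{AISTATS}, 2020.

\bibitem[Dadashi et~al.(2019)]{dadashi}
R.~Dadashi, A.~Ali Ta\"iga, N.~Le~Roux, D.~Schuurmans, and M.~G. Bellemare.
The value function polytope in reinforcement learning. In \emph{ICML}, 2019.

\bibitem[Du et~al.(2021)]{bilinear}
S.~S. Du, S.~M. Kakade, J.~D. Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang.
Bilinear classes: A structural framework for provable generalization in RL. In \emph{ICML}, 2021.

\bibitem[Hao et~al.(2021)]{hao}
B.~Hao, N.~Lazi\'c, Y.~Abbasi-Yadkori, P.~Joulani, and Cs.~Szepesv\'ari.
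Adaptive approximate policy iteration. In \emph{AISTATS}, 2021.

\bibitem[He et~al.(2024)]{he}
J.~He, H.~Zhong, and Z.~Yang.
Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. In \emph{ICLR}, 2024.

\bibitem[Hong and Tewari(2025)]{hong}
K.~Hong and A.~Tewari.
A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. In \emph{ICML}, 2025.

\bibitem[Jiang et~al.(2017)]{olive}
N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~E. Schapire.
Contextual decision processes with low Bellman rank are PAC-learnable. In \emph{ICML}, 2017.

\bibitem[Ke et~al.(2026)]{ke}
Y.~Ke, Z.~Zhang, and R.~Wang.
Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.

\bibitem[Lazi\'c et~al.(2021)]{lazic}
N.~Lazi\'c, D.~Yin, Y.~Abbasi-Yadkori, and Cs.~Szepesv\'ari.
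Improved regret bound and experience replay in regularized policy iteration. In \emph{ICML}, 2021.

\bibitem[Mhammedi(2024)]{mhammedi}
Z.~Mhammedi.
Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. arXiv:2409.04840, 2024.

\bibitem[Neu and Okolo(2023)]{neu}
G.~Neu and N.~Okolo.
Efficient global planning in large MDPs via stochastic primal-dual optimization. In \emph{ALT}, 2023.

\bibitem[Puterman(1994)]{puterman}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem[Wei et~al.(2021)]{wei}
C.-Y. Wei, M.~Jafarnia-Jahromi, H.~Luo, and R.~Jain.
Learning infinite-horizon average-reward MDPs with linear function approximation. In \emph{AISTATS}, 2021.

\bibitem[Weisz et~al.(2021)]{weisz21}
G.~Weisz, P.~Amortila, and Cs.~Szepesv\'ari.
Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In \emph{ALT}, 2021.

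\bibitem[Weisz et~al.(2022)]{capi}
G.~Weisz, A.~Gy\"orgy, T.~Kozuno, and Cs.~Szepesv\'ari.
Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. In \emph{NeurIPS}, 2022.

\bibitem[Weisz et~al.(2023)]{weisz23}
G.~Weisz, A.~Gy\"orgy, and Cs.~Szepesv\'ari.
Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. In \emph{NeurIPS}, 2023.

\bibitem[Yin et~al.(2022)]{yin}
D.~Yin, B.~Hao, Y.~Abbasi-Yadkori, N.~Lazi\'c, and Cs.~Szepesv\'ari.
Efficient local planning with linear function approximation. In \emph{ALT}, 2022.

\end{thebibliography}

\appendix
\section{Deferred proofs for Section~\ref{sec:comp}}
\subsection{Existence of the reference policy}\label{app:fixed}
Let $\Pi$ be the compact convex set of policies $\pi'$ with $\pi'\ge\eta\pi$. All of them are fully mixed. After fixing one coordinate of $Q$ to zero, \eqref{eq:poisson} becomes a nonsingular linear system whose coefficients are continuous in the policy. Hence the differences $Q^{\pi'}(x,a)-Q^{\pi'}(x,a')$ are continuous on $\Pi$.

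For $\pi'\in\Pi$, let $\Psi(\pi')$ be the set of policies
\[
(1-p)\pi+p\bigl((1-2\eta)\pi^++\eta\pi^-+\eta\pi\bigr)
\]
in which $p,\pi^+,\pi^-$ satisfy property (i) with $Q^{\pi'}$ in place of $Q^\circ$. This is a nonempty subset of $\Pi$ and a product over states. Each factor is the point $\pi(\cdot|x)$, or the convex set of admissible distributions $\sigma(\cdot|x)$, or the convex hull of the two. So $\Psi(\pi')$ is convex.

By the continuity above, the conditions in (i) are closed in $(\pi',p,\pi^+,\pi^-)$. These variables range over a compact set, so $\Psi$ has a closed graph. Kakutani's fixed-point theorem gives a policy $\pi^\circ\in\Psi(\pi^\circ)$. \hfill$\square$

\section{Deferred proofs for Section~\ref{sec:analysis}}
\subsection{Concentration of the empirical Lagrangian}\label{app:conc}
We prove \eqref{eq:conc}. Let $\mathcal N\subseteq\ball$ be a net of radius $1/(\alpha RT)$ and size at most $(1+2\alpha BT)^d$. Consider the martingale differences
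\[
\zeta_t=r(z_t)-r_t+(PV^\circ)(z_t)-V^\circ(x_{t+1}),\qquad
\zeta_t^{\theta'}=f_{\theta'}(x_{t+1})-(Pf_{\theta'})(z_t)\quad(\theta'\in\mathcal N).
\]
The functions $V^\circ$ and $f_{\theta'}$ do not depend on the data. Given the past, each difference lies in an interval of length at most $5B$. By the Azuma--Hoeffding inequality, the sum of any one of these sequences over a fixed interval of $n$ rounds exceeds $4B\sqrt{n\iota}$ in absolute value with probability at most $2e^{-\iota}$. There are at most $T^2$ intervals and at most $2|\mathcal N|$ sequences. By the choice of $\iota$, all these bounds hold together with probability at least $1-\delta$.

Let $I=\{t_1,\dots,t_2\}$. The Poisson equation gives
\[
n\rho^\circ-\LL_I(\pi^\circ,Q^\circ)=\sum_{t\in I}\zeta_t+V^\circ(x_{t_2+1})-V^\circ(x_{t_1}).
\]
This is at most $4B\sqrt{n\iota}+4B\le8B\sqrt{n\iota}$ in absolute value, which proves the first bound.

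For the second, the Lipschitz property of the softmax gives
\[
\|\pi_\theta(\cdot|x)-\pi_{\theta'}(\cdot|x)\|_1\le2\alpha R\twonorm{\theta-\theta'}\le2/T,
\]
so $\infnorm{f_\theta-f_{\theta'}}\le4B/T$. Now write
\[
\sum_{t\in I}\bigl(f_\theta(x_t)-(Pf_{\theta'})(z_t)\bigr)
=\sum_{t\in I}(f_\theta-f_{\theta'})(x_t)+\bigl(f_{\theta'}(x_{t_1})-f_{\theta'}(x_{t_2+1})\bigr)+\sum_{t\in I}\zeta_t^{\theta'}.
\]
The three terms are at most $4B$, $4B$ and $4B\sqrt{n\iota}$ in absolute value. \hfill$\square$

\subsection{The proof of Lemma~\ref{lem:disc}}\label{app:disc}
Since $Q_\gamma^\pi$ is continuous in $\pi$ and the set $\{\Phi w+b:\twonorm{w}\le CD,\ b\in\real\}$ is closed, it suffices to treat fully mixed $\pi$. By hypothesis, $\rho^\pi$ is at least $\xi/2$ below the largest gain, or at least $\xi/2$ above the smallest. Replacing $r$ by $1-r$ exchanges these two cases and preserves both Assumption~\ref{ass} and the claim. We may therefore assume that $\rho^\pi\le\rho^*-\xi/2$.

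Apply Lemma~\ref{lem:design} to this $\pi$ with $\eta=\xi/(32B)$. By part (ii), $\rho^\circ-\rho^\pi\ge\xi/4$. Consider a chain $X_0,X_1,\dots$ that, in state $x$, stops with probability $p(x)$ and otherwise moves according to $P^\pi$. Let $\tau\ge0$ be the time at which it stops.

\emph{The chain stops quickly.} Put $Y=V^\circ-V^\pi$ and $Y'=M^\sigma Q^\circ-V^\pi$. Both are bounded by $4B$ in absolute value. The two Poisson equations give $Q^\circ-Q^\pi=PY-(\rho^\circ-\rho^\pi)$, and hence
\[
Y=pY'+(1-p)\bigl(P^\pi Y-(\rho^\circ-\rho^\pi)\bigr).
\]
Iterating this identity $n$ times yields
\[
Y(x)=\E_x\bigl[Y'(X_\tau)\mathbb{I}_{\{\tau<n\}}+Y(X_n)\mathbb{I}_{\{\tau\ge n\}}\bigr]-(\rho^\circ-\rho^\pi)\,\E_x[\min\{\tau,n\}].
\]
Letting $n\to\infty$, we obtain $\E_x[\tau]\le8B/(\rho^\circ-\rho^\pi)\le32B/\xi$ for every $x$.

\emph{Stopping barely changes $H$.} The function $H$ in \eqref{eq:disc} satisfies $\infnorm{H}\le2B$ and $H-P^\pi H=(1-\gamma)(V^\pi-P^\pi H)$. Thus $g=(H+2B)/(4B)$ takes values in $[0,1]$ and satisfies $\infnorm{g-P^\pi g}\le1-\gamma$. Define $W(x)=\E_x[g(X_\tau)]\in[0,1]$. By optional stopping,
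\begin{equation}\label{eq:stop}
\infnorm{W-g}\le(1-\gamma)\max_x\E_x[\tau]\le32(1-\gamma)B/\xi.
\end{equation}

\emph{The stopped function has a comparator.} We have $W=pg+(1-p)P^\pi W$ and $P^{\pi^\circ}=(1-p)P^\pi+pP^\sigma$. It follows that $|W-P^{\pi^\circ}W|=p|g-P^\sigma W|\le p$. Since $\Gamma\ge4\eta B$ wherever $p>0$, Lemma~\ref{lem:design}(iii) applies to $2\eta^2BW$. After rescaling, there are $w'$ and $b'$ with
\[
\infnorm{4B\,PW-\Phi w'-b'}\le4\varepsilon/\eta^2,\qquad \twonorm{w'}\le4D/\eta^2.
\]

By \eqref{eq:stop}, the function $PH=4B\,Pg-2B$ is uniformly within $128(1-\gamma)B^2/\xi$ of $4B\,PW-2B$. Substituting into \eqref{eq:disc}, taking $w=\theta^\pi-w'$, and using $1+4/\eta^2\le C$ proves the lemma. \hfill$\square$

\end{document}
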